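# Spurious minima of factored maximum-likelihood tomography under exactly isometric measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Writing a $d\times d$ density matrix as $AA^\dagger$, where $A$ has $r\ll d$ columns, makes tomography of large systems affordable. Kyrillidis *et al.* justified this for least squares under the restricted isometry property (RIP), and left the likelihood open. We show that no assumption on the isometry constant alone rules out spurious minima of the factored negative log-likelihood. For every complete set of mutually unbiased bases, we give an explicit, highly pure state of rank two that has such minima, with exact data, for all $2\le r\le c_0d$. Here $c_0>0$ is a small absolute constant. The minima are almost orthogonal to the true state, although least squares on the same data has isometry constant zero. For a specially built 2-design the same happens for a pure state. For fixed $r\ge2$, we show that the worst-case log-likelihood deficit of a local minimum is $\log\frac r{r-1}$ per shot, and that 2-designs approach it as $d\to\infty$. In contrast, for exact data from two-outcome Pauli measurements that satisfy RIP, the number of columns needed is bounded in terms of the isometry constant and the smallest nonzero eigenvalue of the state.

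## I. Introduction

A quantum device can be trusted only after its output has been checked, and quantum state tomography (QST) is the most detailed check available. For $n$ qubits the unknown is a $d\times d$ matrix with $d=2^n$, so even storing a candidate is expensive. When the state is close to pure, a natural economy is to search over matrices $\rho=AA^\dagger$ with $A\in\mathbb C^{d\times r}$ and $r\ll d$. This gives up convexity, and a local method may then stop at a wrong answer.

Kyrillidis *et al.* [1] showed that the risk can be controlled for least squares. Their algorithm, `ProjFGD`, converges linearly from an explicit starting point when the measurements satisfy the restricted isometry property (RIP) with a small enough constant. Experimenters, however, usually maximize the likelihood [2–4]. The authors of [1] point out that the factored likelihood has no comparable theory, in particular regarding spurious local minima, and they list this as an open question.

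Two facts suggest that their theory should carry over: $(i)$ near the optimum, the negative log-likelihood is a weighted least-squares objective; $(ii)$ for well-conditioned objectives, enlarging $r$ by a constant factor removes all spurious minima [5]. We show that it does not carry over, even when the isometry is exact.

Our main example uses a standard protocol. Split the $4^n-1$ nontrivial Pauli observables into $d+1$ commuting classes, and measure each class jointly. For one explicit state of rank two, the factored likelihood then has spurious minima until $r$ reaches a constant fraction of $d$. At that point the factorization saves only a constant factor in memory. If the same observables are measured one at a time, a number of columns independent of $n$ suffices for the same state.

We also treat pure states, and determine exactly how deep a spurious minimum can be. The examples use exact outcome frequencies, so the minima are not caused by noise. The constants are not optimized, and the lower bounds are informative only in high dimension.

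## II. Quantum state tomography setup

Let $\rho_\star$ be a density matrix of rank $r_\star$ on $\mathbb C^d$. A measurement is a finite family $E_i\succeq0$ with $\sum_iE_i=I$. Unless stated otherwise the data are *exact*: the frequency of outcome $i$ is $p_i=\mathrm{Tr}(E_i\rho_\star)$. Up to a constant, the negative log-likelihood per shot is
$$f(\rho)=\sum_{i:\,p_i>0}p_i\log\frac{p_i}{\mathrm{Tr}(E_i\rho)}.$$
Substituting it for the least-squares objective of [1] gives
$$\underset{A\in\mathbb C^{d\times r}}{\text{minimize}}\ \ f(AA^\dagger)\qquad\text{subject to}\quad\|A\|_F^2\le1.\tag{1}$$
For $r\ge r_\star$ the optimal value is zero. A local minimum is *spurious* if its value is positive and finite. We compare states in trace distance, $\frac12\|\rho-\rho_\star\|_1$.

**Definition 1 (RIP).** *A linear map $\mathcal M$ satisfies the rank-$s$ RIP with constant $\delta<1$ if*
$$(1-\delta)\|Z\|_F^2\le\|\mathcal M(Z)\|_2^2\le(1+\delta)\|Z\|_F^2$$
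*for all Hermitian $Z$ of rank at most $s$.*

**Definition 2 (2-design measurement [6]).** *A measurement $E_i=d\,w_i\phi_i\phi_i^\dagger$, with unit vectors $\phi_i$ and probabilities $w_i$, is a 2-design if for all Hermitian $Z$*
$$\sum_iw_i(\phi_i^\dagger Z\phi_i)^2=\frac{\|Z\|_F^2+(\mathrm{Tr}Z)^2}{d(d+1)}.\tag{2}$$

The basic example is a complete set of mutually unbiased bases (MUBs), with equal weights. This is a family of $d+1$ orthonormal bases in which vectors from different bases have squared overlap $1/d$. The joint eigenbases of the $d+1$ commuting Pauli classes form such a set [7].

For least squares, a 2-design is ideal. Put $b=(1-(d+1)^{-1/2})/d$. By (2), the map
$$\mathcal M(Z)_i=\sqrt{d(d+1)w_i}\,\big(\phi_i^\dagger Z\phi_i-b\,\mathrm{Tr}Z\big)$$
satisfies RIP with $\delta=0$ at every rank, and $\mathcal M(\rho_\star)$ can be read off from the frequencies. The objective of [1] is then $\frac12\|AA^\dagger-\rho_\star\|_F^2$.

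This objective has no spurious minima for any $r\ge r_\star$. At a local minimum, $(\rho_\star-AA^\dagger)A=\nu A$ for some $\nu\ge0$, so $AA^\dagger\preceq\rho_\star$. If the two matrices differ, then the constraint is slack and $\nu=0$. It follows that $\mathrm{rank}A<r_\star$, and an unused column gives a descent direction.

## III. Local minima of the factored likelihood

With $r=d$ columns, program (1) has no spurious minima [8]. We ask how many columns can be dropped, and what is lost when too many are.

### A. The number of columns

**Theorem 3 (Mutually unbiased bases).** *There is an absolute constant $c_0>0$ with the following property. Take any complete set of MUBs in $\mathbb C^d$, two vectors $e_0,e_1$ from one basis, and a vector $\phi$ from another. Set*
$$h=\tfrac1{20}(e_0+e_1+\phi),\qquad\rho_\star=(1-\|h\|^2)\,e_0e_0^\dagger+hh^\dagger.$$
*For every $2\le r\le c_0d$, program (1) with exact data has at least $\binom{d-2}{r-1}$ spurious local minima with distinct $AA^\dagger$. Each lies at trace distance more than $0.99$ from $\rho_\star$.*

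The state has rank two, has an eigenvalue above $0.99$, and does not depend on $r$. Since $d$ columns always suffice, the range of $r$ is optimal up to the value of $c_0$.

*Why the minima appear:* Moving weight between vectors of one basis is invisible in the other $d$ bases, so it changes $f$ by only $O(1/d)$. Our minima put the weight that belongs on $e_0$ onto $r-1$ wrong vectors of that basis, and spend the last column on $h$. Turning a wrong column toward $e_0$ by an angle $\theta$ gains order $\theta^2/d$. It also creates coherences that the other bases detect, at a cost of order $\theta^2/r$. The vector $h$ keeps the likelihood finite. It also gives every wrong vector some probability, which makes each column worth keeping.

Purity does not restore the guarantee, although here our measurement is purpose-built.

**Theorem 4 (Pure states).** *Assume exact data.*

*$(i)$ There is an absolute constant $c_1>0$ such that, for every even $d$, some 2-design and some pure state have the following property. For all $1\le r\le c_1d$, program (1) has a spurious local minimum at trace distance more than $0.99$ from the state.*

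*$(ii)$ For every 2-design and every pure state, program (1) has no spurious local minimum if $r>(d+3)/2$.*

In the worst case over 2-designs, a pure state therefore needs $\Theta(d)$ columns for the likelihood, and one column for least squares.

### B. The depth of a local minimum

**Theorem 5 (Sharp likelihood deficit).** *Let $r\ge2$.*

*$(i)$ For any measurement and any frequencies, exact or not, every local minimum $A$ of (1) with finite value satisfies*
$$f(AA^\dagger)-f(\sigma)\le\log\frac r{r-1}$$
*for all density matrices $\sigma$.*

*$(ii)$ For every $\epsilon>0$ and all $d\ge d_0(r,\epsilon)$, there are a 2-design and a pure state for which (1), with exact data, has a local minimum of finite value at least $\log\frac r{r-1}-\epsilon$. It lies at trace distance more than $0.99$ from the state.*

Extra columns thus make spurious minima shallower at the rate $1/r$. Exact isometry improves neither this rate nor its constant.

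### C. What survives for two-outcome Pauli measurements

In the model of [1], Pauli observables $P_1,\dots,P_m$ are measured separately. The measurement is $E_{j,\pm}=(I\pm P_j)/(2m)$, and the sensing map is $\mathcal M(Z)_j=\sqrt{d/m}\,\mathrm{Tr}(P_jZ)$.

Even here $r=r_\star$ can fail. Measure the three Pauli observables on a qubit with Bloch vector $y=(1,1,1)/\sqrt3$. At the Bloch vector $x=-y$, the function $3f$ has gradient $3x$ and Hessian $\frac92I$. Its Hessian along the sphere is $\frac92-3>0$, so the orthogonal state is a local minimum for $r=1$. In this model, however, the number of columns needed does not grow with $d$.

**Theorem 6.** *Suppose the data are exact, and the Pauli sensing map satisfies the rank-$(r+r_\star)$ RIP with constant $\delta$. Let $\lambda_\star$ be the smallest nonzero eigenvalue of $\rho_\star$. If*
$$r>\frac{25}{\lambda_\star}\cdot\frac{1+\delta}{1-\delta},$$
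*then every local minimum of (1) with finite value satisfies $AA^\dagger=\rho_\star$.*

With high probability, $O(sd\log^6d)$ random Pauli observables satisfy the rank-$s$ RIP with $\delta=1/3$ [9]. For pure states, $51$ columns then suffice.

The state of Theorem 3 has $\lambda_\star\ge1/400$, and the full set of Pauli observables has $\delta=0$. Hence any $r>10^4$ works for that state, whatever the number of qubits. The two-outcome frequencies are marginals of the data from the commuting classes. Fitting those marginals, instead of the full outcomes, therefore removes the minima of Theorem 3 for all such $r$.

## IV. Related work

For factored least squares, the local guarantee of [1] has since been joined by sharp global ones. In the real, unconstrained setting, Zhang [10] shows that $\delta<1/2$ excludes spurious minima, and that this threshold is sharp when $r=r_\star$. For general objectives of condition number $\kappa$, he shows that $r>(\kappa-1)^2r_\star/4$ suffices [5]. Spurious points with a number of columns linear in the dimension are known for ill-conditioned quadratics [5] and for Max-Cut relaxations [11]. Those objectives are designed for the purpose. In Theorem 3 the objective and the measurement are standard, and only the state is chosen.

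The factored likelihood goes back to Banaszek *et al.* [3]. Gonçalves *et al.* [8] show that local minima are global for a full factor. Aditi and Becker [12] develop a memory-efficient factored solver. The closest negative result is that of Oberender [13], who identifies the diluted iteration of [4] with factored gradient descent and constructs non-optimal fixed points. His examples are a stationary point for one qubit and runs with $r<r_\star$. They do not give local minima with $r>r_\star$.

McRae [14, 15] proves landscape guarantees for overparameterized phase retrieval without RIP. Our Lemma 7 specializes to the likelihood an averaging argument that he uses for general losses in [14]. Theorem 5$(i)$ is a short consequence of it, and our contribution there is the matching example.

Three other ingredients are known. A 2-design can distinguish orthogonal states with a bias of only order $1/d$ [16]. The off-diagonal entries of a rank-one matrix with three nonzero coordinates determine its diagonal, which is a classical fact in factor analysis [17]. Designs can be assembled from random moduli and random phases [18].

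## V. Summary and conclusions

RIP explains why factored least squares succeeds, but it cannot by itself do the same for the factored likelihood. Under exactly isometric measurements, states of rank one or two can require a constant fraction of all $d$ columns. The guarantee does extend to two-outcome Pauli measurements, at a cost in columns that is independent of the dimension.

Our results concern the existence of local minima. We do not show that a random start is likely to reach one, and in our examples a least-squares initialization avoids them. Three questions remain open: the best value of $c_0$, whether a bounded number of columns suffices for *pure* states under MUBs, and whether $1/\lambda_\star$ can be replaced by $r_\star$ in Theorem 6.

## Appendix A: Theory

**Notation.** For a projector $\Pi$ we write $\Pi^\perp=I-\Pi$, and $\Pi_J$ projects onto the coordinates in $J$. The pseudoinverse is $M^+$, and $\|\cdot\|$ is the Euclidean or operator norm. Positive constants $c,C$ may change from line to line.

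Since $f(s\rho)=f(\rho)-\log s$, the finite local minima of (1) have $\|A\|_F=1$. They are exactly the finite local minima of the unconstrained function $f(AA^\dagger)+\|A\|_F^2$. To produce one, it suffices to find either of the following:

- a local minimum of $f$ among density matrices of rank at most $r$;
- a local minimum of $f+\mathrm{Tr}$ among positive semidefinite (PSD) matrices of rank at most $r$.

We use the Schur complement in the following form. Let $\Pi$ have rank $r$, and let $\rho$ be Hermitian with $\Pi\rho\Pi$ positive definite on the range of $\Pi$. Then $\mathrm{rank}\,\rho\le r$ if and only if
$$\Pi^\perp\rho\,\Pi^\perp=\Pi^\perp\rho\,(\Pi\rho\Pi)^+\rho\,\Pi^\perp,\tag{A1}$$
and in that case $\rho\succeq0$.

### 1. Proof of Theorem 3

We minimize over a compact piece of the rank-$r$ PSD matrices, and show that the minimum is not on its boundary.

Put $\eta=1/400$, $\beta=1-\|h\|^2$, $k=r-1$ and $\Lambda=72(2/\eta+3)$. All constants are absolute, and $c_0$ is chosen last. Thus $k/d$ and $1/d$ are as small as we wish. In particular $\beta\ge0.992$.

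Let $e_0,\dots,e_{d-1}$ be the first basis. The letter $x$ ranges over all $d(d+1)$ basis vectors, and $Z[x]:=x^\dagger Zx$. By (2),
$$\|Z\|_\circ^2:=\sum_xZ[x]^2=\|Z\|_F^2+(\mathrm{Tr}Z)^2.$$
Put $\pi_x=\rho_\star[x]>0$ and $\ell_x(t)=t-\pi_x-\pi_x\log(t/\pi_x)\ge0$. The function to be minimized is
$$\mathcal F(\rho):=(d+1)\big(f(\rho)+\mathrm{Tr}\rho-1\big)=\sum_x\ell_x(\rho[x]).$$

Fix $J\subset\{2,\dots,d-1\}$ with $|J|=k$. Call $e_0,e_1,\phi$ the *anchors*, the vectors $e_j$ with $j\in J$ the *decoys*, and all other basis vectors *ordinary*.

*Step 1: a family of almost indistinguishable states.* Let
$$\Sigma=\Big\{\lambda\in\mathbb R^J:\ \sum_j\lambda_j=\beta,\ \lambda_j\ge\frac\beta{2k}\Big\},\qquad\sigma_\lambda=hh^\dagger+\sum_{j\in J}\lambda_je_je_j^\dagger.$$
The difference $\sigma_\lambda-\rho_\star$ is diagonal, traceless, and supported on $\{0\}\cup J$. Hence $\sigma_\lambda[x]=\pi_x$ unless $x$ is $e_0$ or a decoy. For each anchor, $\sigma_\lambda[x]$ is independent of $\lambda$ and at least $\eta/2$.

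All $\sigma_\lambda$ have the same range. Its projector is $\Pi=\Pi_J+gg^\dagger$, where $g$ is the unit vector along $h-\Pi_Jh$. We have $\|\Pi_Jh\|^2=\eta k/d$, and distinct basis vectors have overlap at most $d^{-1/2}$. Therefore, for ordinary $x$,
$$\eta/d\le\pi_x\le2/d,\qquad\|\Pi x\|^2\le Ck/d,\tag{A2}$$
and for anchors $x,x'$,
$$x^\dagger x'=\delta_{xx'}+O(d^{-1/2}),\qquad x^\dagger\Pi^\perp x'=\delta_{xx'}-\tfrac13+O\big(\sqrt{k/d}\big).\tag{A3}$$

Every vector $v$ satisfies $|g^\dagger v|\le C(|h^\dagger v|+\|\Pi_Jv\|)$ and $v^\dagger\sigma_\lambda v\ge|h^\dagger v|^2+\frac\beta{2k}\|\Pi_Jv\|^2$. Together these give
$$\sigma_\lambda\succeq(c/k)\,\Pi.\tag{A4}$$

*Step 2: coordinates.* Let $\mathcal T$ be the space of Hermitian $T$ such that $\Pi^\perp T\Pi^\perp=0$ and the entries $T_{jj}$, $j\in J$, are all equal. For $\lambda\in\Sigma$ and $T\in\mathcal T$ with $\|T\|_\circ\le\Lambda/d$, define
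$$\rho(\lambda,T)=\sigma_\lambda+T+N,\qquad N=\Pi^\perp T\,(\sigma_\lambda+\Pi T\Pi)^+\,T\,\Pi^\perp.$$
By (A1) and (A4), this matrix is PSD of rank $r$. Moreover $N\succeq0$ and
$$\|N\|_\circ\le\sqrt2\,\mathrm{Tr}N\le Ck/d^2.\tag{A5}$$

For every Hermitian $\rho$, the matrix $\rho-\Pi^\perp\rho\Pi^\perp$ splits uniquely and continuously as $\sigma_\lambda+T$, with $\sum_j\lambda_j=\beta$ and $T\in\mathcal T$. By (A1), the relative interior of our parameter domain therefore maps onto an open subset of the PSD matrices of rank at most $r$.

*Step 3: ordinary outcomes detect every $T\in\mathcal T$.* Put
$$s=\sum_{j\in J}T_{jj},\qquad T'=T-\frac sk\Pi_J,\qquad\nu^2=\|T'\|_F^2+(\mathrm{Tr}T)^2.$$
Since $\mathrm{Tr}T'=g^\dagger T'g$, we have $s^2\le2\nu^2$. Also $\|T\|_\circ^2=\nu^2+s^2/k\le3\nu^2$. The decoys contribute exactly $s^2/k$ to $\|T\|_\circ^2$, so the anchors and the ordinary vectors together contribute $\nu^2$.

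For an anchor $x$, let $K_x=xx^\dagger-\Pi^\perp xx^\dagger\Pi^\perp$. Then $T[x]=\mathrm{Tr}(T'K_x)+O(|s|/d)$. The Gram matrix of the three matrices $K_x$ has entries $|x^\dagger x'|^2-|x^\dagger\Pi^\perp x'|^2$. By (A3) it equals
$$\tfrac23I-\tfrac19\mathbf 1\mathbf 1^{\mathsf T}+O\big(\sqrt{k/d}\big).$$
The anchors therefore contribute at most $\frac34\nu^2$. We conclude that
$$\sum_{x\text{ ordinary}}T[x]^2\ge\tfrac1{12}\|T\|_\circ^2,\qquad|s|\le2\|T\|_\circ.\tag{A6}$$

*Step 4: the objective almost separates.* Define
$$\Psi(T)=s+\sum_{x\text{ not a decoy}}\Big(\ell_x\big(\sigma_\lambda[x]+T[x]\big)-\ell_x\big(\sigma_\lambda[x]\big)\Big).$$
By Step 1, this does not depend on $\lambda$. We claim that, uniformly on the parameter domain,
$$\mathcal F(\rho(\lambda,T))=\mathcal F(\sigma_\lambda)+\Psi(T)+O(k/d^2).\tag{A7}$$
There are three kinds of terms to check.

- For a decoy, $N[x]=0$, $\pi_x=\eta/d$ and $\sigma_\lambda[x]\ge\beta/(2k)$. Adding $T[x]=s/k$ changes $\ell_x$ by $s/k+O(|s|/d)$. The $k$ decoys together give $s+O(k/d^2)$.
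- For an anchor, $|\ell_x'|\le C$ on the relevant interval. By (A5), dropping $N$ costs $O(k/d^2)$.
- For an ordinary vector, (A2) gives $|T[x]|\le2\|\Pi x\|\,\|T\|\le\pi_x/2$. Between $\pi_x+T[x]$ and $\pi_x+T[x]+N[x]$, we therefore have $|\ell_x'|\le(2d/\eta)(|T[x]|+N[x])$. By Cauchy–Schwarz, dropping $N$ from all these terms costs at most $Cd(\|T\|_\circ+\|N\|_\circ)\|N\|_\circ=O(k/d^2)$.

This proves (A7).

*Step 5: the minimum is interior.* Recall that $t-\log(1+t)\ge t^2/3$ for $|t|\le1/2$. By (A2), each ordinary term of $\Psi$ is at least $d\,T[x]^2/6$. The terms of $e_1$ and $\phi$ are nonnegative. By convexity, the term of $e_0$ is at least $-(2/\eta)|T[e_0]|$. With (A6), this gives
$$\Psi(T)\ge\frac d{72}\|T\|_\circ^2-\Big(\frac2\eta+2\Big)\|T\|_\circ.$$
Thus $\Psi(T)\ge\Lambda/d$ when $\|T\|_\circ=\Lambda/d$, whereas $\Psi(0)=0$.

Next let $\bar\lambda_j=\beta/k$ and $t_j=(\lambda_j-\bar\lambda_j)/(\bar\lambda_j+\eta/d)$. Since $\sum_jt_j=0$,
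$$\mathcal F(\sigma_\lambda)-\mathcal F(\sigma_{\bar\lambda})=\frac\eta d\sum_{j\in J}\big(t_j-\log(1+t_j)\big).$$
If some $\lambda_j=\beta/(2k)$, then $t_j\le-1/4$, and this difference is at least $\eta/(32d)$.

At any boundary point, replacing $T$ by $0$ or $\lambda$ by $\bar\lambda$ therefore lowers $\mathcal F(\sigma_\lambda)+\Psi(T)$ by at least $\eta/(32d)$. For small $c_0$, this exceeds twice the error in (A7). The minimum of $\mathcal F(\rho(\lambda,T))$ over the compact domain is thus attained in the interior. By Step 2, it gives a local minimum $\rho=AA^\dagger$ of (1).

Its trace distance from $\rho_\star$ is at least $\rho_\star[e_0]-\rho[e_0]=\beta-O(1/d)>0.99$. In particular its outcome probabilities differ from the data, so it is spurious. Finally, $\rho_{jj}\ge\beta/(2k)-O(1/d)$ for $j\in J$, while $\rho_{jj}=O(1/d)$ for the other $j\ge2$. Different sets $J$ therefore give different minima. ∎

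### 2. Optimality conditions

**Lemma 7.** *Let $p$ be any probability vector, and let $A$ be a local minimum of (1) with finite value. Put $\rho=AA^\dagger$, $q_i=\mathrm{Tr}(E_i\rho)$, $R=\sum_{p_i>0}(p_i/q_i)E_i$ and $S=R-I$. Then $SA=0$. Moreover, for every matrix $W$ with $d$ rows, and every $U\in\mathbb C^{r\times s}$ with orthonormal columns,*
$$s\,\mathrm{Tr}(W^\dagger SW)\le\sum_{p_i>0}\frac{p_i}{q_i^2}\,\|U^\dag A^\dagger E_iW\|_F^2\le\mathrm{Tr}(W^\dagger RW).\tag{A8}$$

*Proof.* Expand $f(AA^\dagger)+\|A\|_F^2$ in a direction $V$. The first-order term is $-2\,\mathrm{Re}\,\mathrm{Tr}(V^\dagger SA)$, so $SA=0$. The second-order term is
$$-\mathrm{Tr}(V^\dagger SV)+2\sum_{p_i>0}\frac{p_i}{q_i^2}\big(\mathrm{Re}\,\mathrm{Tr}(A^\dagger E_iV)\big)^2,$$
and it must be nonnegative. Average it over $V=wu^\dagger$ and $V=\mathrm i\,wu^\dagger$. Then sum over the columns $w$ of $W$ and $u$ of $U$. This gives the first inequality. The second follows from $\|A^\dagger E_iW\|_F^2\le q_i\,\mathrm{Tr}(W^\dagger E_iW)$. ∎

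For exact data we will also use
$$\mathrm{Tr}(S\rho_\star)=\sum_{q_i>0}\frac{(p_i-q_i)^2}{q_i}=:\chi^2.$$
Finiteness of $f$ ensures that $p_i=0$ whenever $q_i=0$.

*Proof of Theorem 5$(i)$.* Taking $U=I$ in (A8) gives $R\preceq\frac r{r-1}I$. By Jensen's inequality, $f(\rho)-f(\sigma)\le\log\mathrm{Tr}(R\sigma)\le\log\frac r{r-1}$. ∎

*Proof of Theorem 4$(ii)$.* Write $\rho_\star=\psi\psi^\dagger$. Let $W$ be the component of $\psi$ orthogonal to the range of $\rho$, and put $t=\|W\|^2$ and $\mu=\|\rho\|$. Since $SA=0$, we have $W^\dagger SW=\chi^2$. Hence (A8) gives $(r-1)\chi^2\le t$.

On the other hand,
$$\|\rho-\rho_\star\|_F^2\ge1+\mu^2-2\mu(1-t)\ge2\mu t.$$
Using $q_i\le dw_i\mu$ and (2), we get
$$\chi^2\ge\frac{\|\rho-\rho_\star\|_F^2}{(d+1)\mu}\ge\frac{2t}{d+1}.$$
If $r-1>(d+1)/2$, these bounds force $\chi^2=0$, and so $\rho=\rho_\star$. ∎

### 3. Proof of Theorem 6

Let $Z=\rho_\star-\rho$. Let $\Pi_\star$ project onto the range of $\rho_\star$, and take $W=(\sqrt{\rho_\star}-\sqrt\rho)\Pi_\star$. Since $S\sqrt\rho=0$, we have $\mathrm{Tr}(W^\dagger SW)=\chi^2$.

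Let $a$ be an eigenvector of $\rho$ with eigenvalue $\alpha$, and $b$ an eigenvector of $\rho_\star$ with eigenvalue $\beta>0$. Then $a^\dagger Wb=a^\dagger Zb/(\sqrt\alpha+\sqrt\beta)$. Also, each observable contributes at least $\mathrm{Tr}(P_jZ)^2/m$ to $\chi^2$. Therefore
$$\|W\|_F^2\le\frac{\|Z\|_F^2}{\lambda_\star},\qquad\chi^2\ge\frac{1-\delta}d\|Z\|_F^2.\tag{A9}$$

Since $\mathrm{rank}\,W\le r_\star$, we can choose $U$ with $r-r_\star$ columns so that $B=AU$ satisfies $B^\dagger W=0$. For an outcome with projector $Q=(I\pm P_j)/2$, write $\hat p=\mathrm{Tr}(Q\rho_\star)$ and $\hat q=\mathrm{Tr}(Q\rho)$. Its term in (A8) is $\Theta/m$, where
$$\Theta=\frac{\hat p}{\hat q^2}\|B^\dagger QW\|_F^2\le\frac{\hat p}{\hat q}\|QW\|_F^2.$$
We split the outcomes with $\hat p>0$ into three classes.

$(i)$ *$\hat p\ge4\hat q$.* Since $\|QW\|_F\le\sqrt{\hat p}+\sqrt{\hat q}$, we have $\Theta\le4(\hat p-\hat q)^2/\hat q$. These outcomes contribute at most $4\chi^2$.

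$(ii)$ *$\hat p<4\hat q$ and $\hat q\ge1/4$.* Since $B^\dagger QW=\pm\frac12B^\dagger P_jW$, we have $\Theta\le4\hat p\,\|B^\dagger P_jW\|_F^2$. Apply RIP to the Hermitian and anti-Hermitian parts of $wb^\dagger$, for all columns $w$ of $W$ and $b$ of $B$. As $\|B\|_F\le1$, these outcomes contribute at most $4(1+\delta)\|W\|_F^2/d$.

$(iii)$ *$\hat p<4\hat q$ and $\hat q<1/4$.* Here $\Theta\le4\|W\|_F^2$ and $|\mathrm{Tr}(P_j\rho)|>1/2$. RIP applied to $\rho$ shows that there are at most $4(1+\delta)m/d$ such outcomes. They contribute at most $16(1+\delta)\|W\|_F^2/d$.

Adding the three bounds and using (A9) gives
$$(r-r_\star-4)\chi^2\le\frac{20}{\lambda_\star}\cdot\frac{1+\delta}{1-\delta}\,\chi^2.$$
Since $r_\star+4\le5/\lambda_\star$, the hypothesis forces $\chi^2=0$. By (A9), $Z=0$. ∎

## Appendix B: Constructions of 2-designs

### 1. Designs with prescribed moduli

Let $\omega_0,\dots,\omega_{d-1}$ be independent and uniform on $\{\pm1,\pm\mathrm i\}$. For $x\in\mathbb R_+^d$, put $z_j=\sqrt{x_j}\,\omega_j$. Then
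$$\mathbb E_\omega(z^\dagger Zz)^2=\Big(\sum_jx_jZ_{jj}\Big)^2+\sum_{j\ne l}x_jx_l|Z_{jl}|^2.\tag{B1}$$

**Lemma 8.** *Let $u$ be a finitely supported random vector with $u_j\ge-1$, $\sum_ju_j=0$ and $\mathbb Eu=0$. Suppose that*
$$I-\mathbb Euu^{\mathsf T}=\sum_\nu b_\nu b_\nu^{\mathsf T}$$
*for finitely many nonzero $b_\nu\in\mathbb R_+^d$. Take $x=\mathbf 1+u$ with probability $\frac d{d+1}$, and $x=d\,b_\nu/\|b_\nu\|_1$ with probability $\frac{\|b_\nu\|_1^2}{d(d+1)}$.*

*Then the vectors $z/\sqrt d$ form a 2-design. Each of the two cases defines a measurement by itself, and*
$$f=\tfrac d{d+1}f_{\rm main}+\tfrac1{d+1}f_{\rm rare},$$
*where both terms are nonnegative on density matrices.*

*Proof.* We have $\sum_\nu\|b_\nu\|_1b_\nu=(I-\mathbb Euu^{\mathsf T})\mathbf 1=\mathbf 1$. So the probabilities sum to one, and $x$ has conditional mean $\mathbf 1$ in both cases. Hence each case is a measurement. Moreover, $\mathbb Exx^{\mathsf T}=\frac d{d+1}(\mathbf 1\mathbf 1^{\mathsf T}+I)$. Substituting this in (B1) gives (2). ∎

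These designs have finitely, though exponentially, many outcomes. To find the vectors $b_\nu$ we use the following identity, valid for $t>0$, with $v^{\otimes2}=vv^{\mathsf T}$:
$$-(e_j-e_l)^{\otimes2}=t^{-1}(te_j+e_l)^{\otimes2}-(1+t)e_j^{\otimes2}-(1+t^{-1})e_l^{\otimes2}.\tag{B2}$$
Below, $z$ always refers to the main case, $x=\mathbf 1+u$.

### 2. Proof of Theorem 4$(i)$

We choose a small absolute constant $\epsilon$, and then $c_1$ in terms of $\epsilon$. The constants $c,C$, and those in $O(\cdot)$ and $\asymp$, do not depend on either. The claim is empty unless $d\ge1/c_1$.

*The measurement and the state.* Let $u_0=u_1=0$. Let $(u_2,\dots,u_{d-1})$ be uniform among the vectors with half their entries equal to $\epsilon$ and half equal to $-\epsilon$. Then
$$\mathbb Euu^{\mathsf T}=\frac{\epsilon^2}{d-3}\sum_{2\le j<l}(e_j-e_l)^{\otimes2}.$$
Identity (B2) with $t=1$ verifies the hypothesis of Lemma 8. The only $b_\nu$ that involve coordinates $0$ and $1$ are $e_0$ and $e_1$.

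Put $k=r-1$ and $J=\{2,\dots,r\}$. For real $y$ supported on $J$,
$$\tfrac12\epsilon^2\|y\|^2\le\mathbb E(u^{\mathsf T}y)^2\le2\epsilon^2\|y\|^2.\tag{B3}$$

The state is $\psi=\alpha e_0+\beta e_1$, with $\alpha>\beta>0$ and $2\alpha\beta=1/20$. Let $\zeta=\mathrm{Re}(\bar\omega_0\omega_1)$ and $P=|z^\dagger\psi|^2=1+\zeta/20$. Up to a positive factor and an additive constant, $f$ equals
$$F(\rho)=-\mathbb E\big[P\log z^\dagger\rho z\big]-\tfrac1d\big(\alpha^2\log\rho_{00}+\beta^2\log\rho_{11}\big).$$

*A stationary point.* For $\gamma\in[\frac1{40},\frac3{40}]$ and $\tau\in[0,\frac1{10}]$, define
$$\rho=aa^\dagger+\frac\tau k\Pi_J,\qquad a=a_0e_0+a_1e_1,$$
where $0<a_0<a_1$, $2a_0a_1=\gamma$ and $\|a\|^2=1-\tau$. If $r=1$, fix $\tau=0$ and omit all terms involving $J$. On this box, $a_0$ and $a_1^2-a_0^2$ are bounded below by absolute constants. Also
$$\psi^\dagger\rho\psi\le(a_0+\beta)^2<0.01,$$
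so every such $\rho$ is at trace distance more than $0.99$ from the state.

Put $\xi=\frac1k\sum_{j\in J}u_j$, $Q_0=1+\gamma\zeta$ and $Q=z^\dagger\rho z=Q_0+\tau\xi$. The variables $\zeta$ and $\xi$ are independent and centered, so
$$\partial_\gamma F=\big(\gamma-\tfrac1{20}\big)\,\mathbb E\frac{\zeta^2}Q+O\Big(\epsilon+\frac1d\Big),\qquad\partial_\tau F=\tau\,\mathbb E\frac{P\xi^2}{Q_0Q}-\frac1d\cdot\frac{\alpha^2-\beta^2}{a_1^2-a_0^2}.$$
By (B3), the last expectation is of order $\epsilon^2/k$. For small $\epsilon$ and $c_1$, the outward derivative of $F$ is therefore positive on every side of the box. So $F$ has an interior minimizer on the box, which we now call $\rho$. For $r\ge2$, the equation $\partial_\tau F=0$ gives
$$\frac\tau k\asymp\frac1{\epsilon^2d},\qquad\mathbb E\frac{P\xi}Q=-\tau\,\mathbb E\frac{P\xi^2}{Q_0Q}=O(1/d).\tag{B4}$$

Consider the negative gradient
$$G=\mathbb E\Big[\frac PQzz^\dagger\Big]+\frac1d\,\mathrm{diag}\Big(\frac{\alpha^2}{a_0^2},\frac{\beta^2}{a_1^2},0,\dots,0\Big).$$
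By symmetry, it consists of a real $2\times2$ block, a multiple of $\Pi_J$, and a multiple of the identity on the remaining coordinates. Stationarity in $(\gamma,\tau)$ thus implies that $S=G-\mu I$ satisfies $S\rho=0$ for some $\mu$.

By (B4) and $\sum_ju_j=0$, we have $\mathbb E[Pu_j/Q]=O(1/d)$ for every $j$. So all diagonal entries of $S$ agree up to $O(1/d)$. The $2\times2$ block of $S$ annihilates $a$, so it equals $\nu vv^\dagger$ with $v=a_1e_0-a_0e_1$. Its two diagonal entries differ by $\nu(a_1^2-a_0^2)$, which gives $\nu=O(1/d)$. Hence
$$\|S\|\le C/d.\tag{B5}$$

*The stationary point is a local minimum.* Let $\Pi$ project onto the range of $\rho$. By (A1), the density matrices of rank at most $r$ near $\rho$ form a smooth manifold. Its tangent vectors are the traceless Hermitian $Z$ with $\Pi^\perp Z\Pi^\perp=0$. Along this manifold, the first-order term of $F$ vanishes, and the second-order term is at least
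$$\tfrac12\mathbb E\Big[\frac P{Q^2}(z^\dagger Zz)^2\Big]-\mathrm{Tr}(SZ\rho^+Z).\tag{B6}$$

Put $X=\sum_{j\ne l}|Z_{jl}|^2$ and $Y=\sum_{j\in J}Z_{jj}^2$. A tangent vector has $Z_{jj}=0$ for $j>r$, and satisfies
$$Z_{00}+Z_{11}=-\sum_{j\in J}Z_{jj},\qquad a_1^2Z_{00}+a_0^2Z_{11}=2a_0a_1\,\mathrm{Re}Z_{01}.$$
Solving for $Z_{00}$ and $Z_{11}$ gives $\|Z\|_F^2\le C(X+kY)$.

By (B1) and (B3), the first term of (B6) is at least $c(X+\epsilon^2Y)$. For $j\in J$, the vector $\Pi^\perp Ze_j$ involves only off-diagonal entries of $Z$. So (B4) and (B5) give
$$\mathrm{Tr}(SZ\rho^+Z)\le\frac Cd\Big(\|Z\|_F^2+\frac k\tau X\Big)\le C\Big(\epsilon^2+\frac1d\Big)X+C\frac kdY.$$
Choose $\epsilon$ small, and then $c_1$ small compared with $\epsilon^2$. Then (B6) is positive for every nonzero tangent vector, so $\rho$ is a strict local minimum. ∎

### 3. Proof of Theorem 5$(ii)$

Fix $0<\gamma<1/(r-1)$. Constants may depend on $r$ and $\gamma$, but not on $d$. Let $J=\{1,\dots,r\}$ and
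$$u=\zeta(e_0-e_\nu)+\tfrac12(e_j-e_l),$$
where the following are independent:

- $\zeta=\gamma$ with probability $1/(1+\gamma)$, and $\zeta=-1$ otherwise;
- $\nu$ is uniform on $\{r+1,\dots,d-1\}$;
- $(j,l)$ is a uniform ordered pair of distinct elements of $J$.

Then $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=\gamma$. Apply (B2) with $t=1/\gamma-1$ to the pairs $(0,\nu)$, and with $t=1$ to the pairs in $J$. The remaining diagonal entries are $0$ at coordinate $0$, $1-1/r$ on $J$, and $1-O(1/d)$ elsewhere. Lemma 8 therefore applies for large $d$. No $b_\nu$ involves both coordinate $0$ and a coordinate in $J$.

Take $\rho_\star=e_0e_0^\dagger$, and let $\mathbb E'$ denote expectation conditioned on $\zeta=\gamma$. Then
$$f_{\rm main}(\rho)=\log(1+\gamma)-\mathbb E'\log z^\dagger\rho z.$$
The state $\sigma=\Pi_J/r$ satisfies $z^\dagger\sigma z=1$ for every $z$. Consider a density matrix $\rho=\sigma+Z$ of rank at most $r$, with $\theta=\|Z\|_F$ small, and put $X=z^\dagger Zz$. We bound the first three moments of $X$.

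By (A1), the block of $\rho$ outside $J$ is PSD with trace $O(\theta^2)$, and
$$\mathbb E'X\le\gamma\rho_{00}=\gamma r\sum_{j\in J}|Z_{0j}|^2+O(\theta^3).$$

By (B1),
$$\tfrac12\mathbb E'X^2\ge(1+\gamma)\sum_{j\in J}|Z_{0j}|^2+c\sum_{j\in J,\ l\notin\{0,j\}}|Z_{jl}|^2+c\sum_{j,l\in J}(Z_{jj}-Z_{ll})^2.$$

Each $\omega_j$ is a linear function of two independent random signs. Given $u$, the variable $X$ is thus a real polynomial of degree at most two in independent signs. Bonami's inequality [19] states that such a polynomial satisfies $\mathbb EX^4\le81(\mathbb EX^2)^2$. With (B1), this gives $\mathbb E'|X|^3=O(\theta^3)$.

Now use $\log(1+X)\le X-X^2/2+X^3/3$. Since $\gamma r<1+\gamma$, all three sums above enter $-\mathbb E'\log(1+X)$ with positive coefficients. Since $\sum_{j\in J}Z_{jj}=O(\theta^2)$, their total is at least $c\theta^2-O(\theta^4)$. Hence there is $\theta_0\in(0,0.01)$, independent of $d$, such that
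$$f_{\rm main}(\rho)\ge\log(1+\gamma)+c\theta^2\qquad\text{for }\theta\le\theta_0.\tag{B7}$$

Let $\sigma_\vartheta$ be obtained from $\sigma$ by replacing $e_1$ with $e_1\cos\vartheta+e_0\sin\vartheta$. The value $f_{\rm main}(\sigma_\vartheta)$ does not depend on $d$, and tends to $\log(1+\gamma)$ as $\vartheta\to0$. Also $f_{\rm rare}(\sigma_\vartheta)=\log(r/\sin^2\vartheta)$.

Fix a small $\vartheta>0$, and then take $d$ large. By (B7) and $f_{\rm rare}\ge0$, the value $f(\sigma_\vartheta)$ is smaller than every value of $f$ with $\theta=\theta_0$. The function $f$ is lower semicontinuous, so it attains its minimum over $\theta\le\theta_0$, and does so at an interior point.

This is a local minimum of (1). Its value is finite and at least $\frac d{d+1}\log(1+\gamma)$. Its trace distance from $\rho_\star$ is at least $1-\rho_{00}>0.99$. Taking $\gamma$ close to $1/(r-1)$ completes the proof. ∎
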